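\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Diag}{{\rm Diag}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\st}{{\rm s.t.}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
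\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Mh}{\mathcal{M}_{\rm h}}
\newcommand{\Mw}{\mathcal{M}_{\rm w}}
\newcommand{\Mn}{\mathcal{M}_{\rm n}}
\newcommand{\vqp}{v_{\rm QP}}

\title{The approximation threshold of general mixed binary quadratically constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Xu, Hong and Luo bounded the ratio of semidefinite programming (SDP) relaxation for mixed binary quadratically constrained quadratic programs (MBQCQP) that have no cross terms between binary and continuous variables. They asked whether general models admit such bounds, and gave an example suggesting that they do not. We study their general model in max-min form. The smallest of $M$ positive semidefinite quadratic forms is to be maximized over any number of binary variables and any number of norm-bounded continuous variables, with arbitrary cross terms. Although the SDP relaxation has an infinite gap, we show that for every fixed $M$ a randomized polynomial-time algorithm attains a ratio independent of the dimension and the data. As $M$ grows, this ratio is $(1+o(1))M^2/\ln^2M$ in the real case. In the complex case, with discrete variables in the $q$th roots of unity, $q\ge3$, it is $(1+o(1))\frac{3\sqrt3\,q}{2\pi(q-2)}\,M/\ln M$. Both ratios are optimal among all polynomial-time algorithms, including their leading constants, unless the randomized exponential time hypothesis fails.
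\end{abstract}

\begin{keywords}
mixed binary quadratically constrained quadratic programming, semidefinite programming relaxation, approximation bound, hardness of approximation, covering by discs
\end{keywords}

\begin{AMS}
90C22, 90C20, 90C11, 68W25, 68Q17
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{APPROXIMATION THRESHOLD OF GENERAL MBQCQP}{APPROXIMATION THRESHOLD OF GENERAL MBQCQP}

\section{Introduction}
Two classical results describe how well semidefinite programming (SDP) relaxation can make positive semidefinite quadratic forms large. For one form in binary variables, the ratio is $\pi/2$ \cite{Nesterov}. For $M$ forms in continuous variables, as in multicast beamforming, it is $\cO(M^2)$ in the real case and $\cO(M)$ in the complex case \cite{LSTZ}. This paper concerns the mixed binary quadratically constrained quadratic program (MBQCQP) that contains both problems. We determine, asymptotically in $M$, the best ratio that can be achieved for it in polynomial time.

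{\bf The general model.}
Let $\Omega$ be the set of $q$th roots of unity. In the {\it real case}, $\F=\R$ and $q=2$, so that $\Omega=\{-1,1\}$. In the {\it complex case}, $\F=\C$ and $q\ge3$ is fixed. Write $\bx=(\bx^{(1)},\bx^{(2)})$, where $\bx^{(1)}$ is discrete and $\bx^{(2)}$ is continuous, and consider
\begin{align}
\min_{\bx}&\quad\|\bx\|^2\nonumber\\
\st&\quad \bx^H\bD_i\bx\ge1,\ i\in\cM,\label{general}\\
&\quad \bx^{(1)}\in\Omega^l,\ \ \bx^{(2)}\in\F^N,\nonumber
\end{align}
where $\cM=\{1,\dots,M\}$ and the $\bD_i$ are arbitrary positive semidefinite matrices.

Xu, Hong and Luo \cite{XHL} obtained SDP approximation bounds for MBQCQP models in which the binary variables only select constraints. They closed by asking whether the theory extends to more general problems. The real case of \eqref{general} is their Example~5.1, for which they showed that the SDP ratio is unbounded already when $M=2$. They attributed their positive results to the simple role of the binary variables and to the absence of cross terms.

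{\bf The max-min model.}
Deciding whether \eqref{general} is feasible is NP-hard even for $M=1$, since it includes max-cut. An efficient method must therefore be allowed to lower the right-hand sides, and the question is by how much. This leads to
\begin{align}
\vqp\triangleq\max_{\bx}&\quad\min_{i\in\cM}\ \bx^H\bD_i\bx\tag{P}\label{P}\\
\st&\quad \bx^{(1)}\in\Omega^l,\ \ \|\bx^{(2)}\|\le1.\nonumber
\end{align}
An algorithm has {\it approximation ratio} $\mu$ if, with probability at least $2/3$, it returns a feasible point of value at least $\vqp/\mu$. Different targets for different forms are handled by scaling the $\bD_i$. Inhomogeneous forms $\|\bA\bx+\bb\|^2$ are handled by one more discrete variable.

In wireless terms, \eqref{P} is max-min fair multicasting to $M$ receivers with channel covariances $\bD_i$, where $l$ elements have $q$-level phase shifters and $N$ elements share a power budget. See \cite{AM} for a recent multicast design with discrete phases. The choice $q=4$ amounts to binary real and imaginary parts. We regard $M$ as fixed and $l$ and $N$ as large. Some restriction on $M$ is necessary, because for unrestricted $M$ it is NP-hard to decide whether $\vqp>0$ (Example~4.1).

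Passing to \eqref{P} does not rescue the standard relaxation. For two discrete variables $s_1,s_2$, one of the forms $|s_1-\omega s_2|^2$, $\omega\in\Omega$, always vanishes. Yet each of them has SDP value $2$ at the identity matrix.

{\bf Our Contributions.}
Put
\begin{equation}\label{mu}
\mu(M)\triangleq\frac{M^2}{\ln^2M}\ \ \mbox{when }\F=\R,\qquad
\mu(M)\triangleq\frac{3\sqrt3\,q}{2\pi(q-2)}\cdot\frac{M}{\ln M}\ \ \mbox{when }\F=\C.
\end{equation}
For every $\epsilon>0$ and all sufficiently large $M$, we prove the following.

i) Problem \eqref{P} can be approximated within $(1+\epsilon)\mu(M)$ in time $2^{M^{\cO(1)}}L^{\cO(1)}$, where $L$ is the input length (Theorem~\ref{thmAlg}). It follows that every fixed $M$ admits a ratio that does not depend on the dimension or the data.

ii) No polynomial-time algorithm approximates \eqref{P} within $(1-\epsilon)\mu(M)$, unless the randomized exponential time hypothesis (ETH) fails (Theorem~\ref{thmHard}). Here $M$ is a constant, and the exponent of the running time may depend on it.

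Thus $(1+o(1))\mu(M)$ is the approximation threshold of \eqref{P}. Neither of the two classical special cases shows such hardness. With continuous variables only and $M$ fixed, the problem can be solved to any accuracy in polynomial time \cite{Barvinok,Bienstock}. With binary variables and one form, the threshold is $\pi/2$ \cite{Nesterov,BRS17}.

Both bounds come from the same covering problem. To recover a fraction $c^2$ of the SDP value by Gaussian rounding, we first make room by multiplying the relaxed variables by $1-p$, with $|p|$ at least of order $c^2$. Variables that have already been fixed cannot be multiplied in this way. Each form therefore suffers cancellation when $\log p$ lies within about $c$ of one bad value. In the real case, the useful values of $\log p$ fill an interval of length about $\ln(1/c^2)$. In the complex case, they fill a rectangle of that length, whose height is the interior angle of the regular $q$-gon. The threshold is reached when $M$ intervals, or $M$ discs, of radius $c$ can just cover this region.

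{\bf Related Literature.}
The bounds of \cite{XHL} were extended to user grouping and scheduling in \cite{XH,ZXJL}, again without cross terms. Del Pia \cite{DelPia} approximates mixed integer quadratic programs with linear constraints and a fixed number of integer variables. We know of no earlier data-independent ratio for \eqref{P} with $M\ge2$.

The closest algorithmic work is on simultaneous constraint satisfaction. Bhangale, Kopparty and Sachdeva \cite{BKS} approximate any fixed number of instances within a factor that does not depend on that number. For simultaneous max-cut, which is \eqref{P} with graph Laplacians and $N=0$, Bhangale et al.\ \cite{BKKST} obtain $0.8780$ times the optimum. Bhangale and Khot \cite{BK} show, by a reduction from unique games, that this problem is slightly harder than max-cut. Our lower bound shows that general positive semidefinite forms behave very differently from Laplacians. Related covering questions go back to the plank theorems; Ball's theorem \cite{Ball} gives a loss of order $M^2$ when the feasible set is a symmetric convex body.

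Several of our tools are known. Enumerating a few influential variables follows \cite{BKS,BKKST}. Removing global correlation before rounding is an idea of \cite{BRS11,RT}, also used in \cite{BKKST}. We implement it by branching on eigenvectors, in the manner of the disjunctions of Saxena, Bonami and Lee \cite{SBL}. Our reduction starts from the hardness of optimizing over product states, due to Harrow and Montanaro \cite{HM}. Barak et al.\ \cite{BBHKSZ} connected that problem to sparse vectors in subspaces, and our moment computation is a form of the Gaussian chaos limit theorem of Nualart and Peccati \cite{NP}. What is new is the rounding by contraction and the covering argument that makes the algorithm and the reduction meet.

{\bf Notations.}
We write $\bx[j]$ and $\bX[j,k]$ for entries. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The superscripts $(1)$ and $(2)$ select the discrete and continuous parts of a vector, or the corresponding diagonal blocks of a matrix. The all-ones vector is $\be$, and $\be_S$ is the indicator vector of a set $S$. The distribution $\cN_\F(\mathbf{0},\Sigma)$ is circularly symmetric when $\F=\C$. Discs are closed, and a disc in $\R$ is an interval. The convex hull of $\Omega$ is $\cK$. In the complex case, $2\theta\triangleq\pi-2\pi/q$ is its interior angle. Input matrices have rational real and imaginary parts.

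Throughout, $\gamma$ is a small rational constant with $0<\gamma\le1/(10q^2)$, and $M$ is large in terms of $\gamma$ and $q$. We set $c_M\triangleq\mu(M)^{-1/2}$. Definition \eqref{mu} is made so that, as $M\to\infty$,
\begin{equation}\label{balance}
\begin{aligned}
M\cdot2c_M&=(1+o(1))\ln\mu(M)&&\mbox{when }\F=\R,\\
M\cdot\tfrac{3\sqrt3}{2}c_M^2&=(1+o(1))\,2\theta\ln\mu(M)&&\mbox{when }\F=\C.
\end{aligned}
\end{equation}

\section{Approximation bounds for the general model}
We first show how to find a point of value about $c_M^2$ when $\vqp\ge1$. The powers of $M$ below are chosen for convenience.

\subsection{Reformulation and a strengthened SDP relaxation}
We will enumerate the values of the discrete variables in a small set $J\subseteq\{1,\dots,l\}$. Let $U=\{1,\dots,l\}\setminus J$, and let $\by=(\by^{(1)},\by^{(2)})\in\F^U\times\F^N$ collect the remaining variables. Once the variables in $J$ are fixed,
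\begin{equation}\label{affine}
\bx^H\bD_i\bx=\|\bb_i+\bA_i\by\|^2.
\end{equation}
Here $\bA_i$ consists of the columns of $\bD_i^{1/2}$ outside $J$, and only $\bb_i$ depends on the fixed values. The columns of $\bA_i$ indexed by $U$ are called its {\it discrete columns}. For a nonnegative diagonal matrix of the form $\Delta=\Diag((d_j)_{j\in U},d_0\bI_N)$, we call $d_0+\sum_{j\in U}d_j$ its {\it weight}.

The first lemma sorts the forms into heavy, wide and narrow ones. Only the narrow forms will enter the relaxation.

\begin{lemma}\label{lemmaClasses}
In expected polynomial time one can find a set $J$ with $|J|\le2M^{38}$, a partition $\cM=\Mh\cup\Mw\cup\Mn$, vectors $\bz_i$ for $i\in\Mw$, and a diagonal matrix $\Delta\succeq\Diag(\mathbf{0},\bI_N)$ of weight at most $W\triangleq M^{27}$, such that the following hold.

{\rm(a)} For $i\in\Mh$, at least $M^3$ discrete columns of $\bA_i$ have norm at least $q$.

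{\rm(b)} For $i\in\Mw$, all discrete columns of $\bA_i$ have norm less than $q$. Moreover, $|\bz_i[j]|\le1$ for $j\in U$, $\|\bz_i^{(2)}\|\le1$, and $\|\bA_i\bz_i\|\ge M^{12}$.

{\rm(c)} For $i\in\Mn$, all discrete columns of $\bA_i$ have norm at most $M^{-6}$, and $\bA_i^H\bA_i\preceq\Delta$.
\end{lemma}

\begin{proof}
For the current set $J$, define
\[
r_i(J)\triangleq\min\Big\{\sum_{j\in U}d_j:\ \Diag(d_j)\succeq(\bA_i^H\bA_i)^{(1)}\Big\}+\big\|(\bA_i^H\bA_i)^{(2)}\big\|.
\]
A positive semidefinite matrix with two diagonal blocks is dominated by twice its block diagonal part. Hence we can compute a diagonal $\Delta_i\succeq\bA_i^H\bA_i$ of weight $2r_i(J)$.

Start with $J=\emptyset$ and $\Mh=\cM$, and apply the following rules as long as possible.
\begin{itemize}
\item If $i\in\Mh$ and $\bA_i$ has fewer than $M^3$ discrete columns of norm at least $q$, add their indices to $J$ and move $i$ to $\Mw$.
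\item If $i\in\Mw$ and $2r_i(J)\le M^{25}$, record $\Delta_i$, add to $J$ all $j\in U$ with $\Delta_i[j,j]>M^{-12}$, and move $i$ to $\Mn$.
\end{itemize}
Each index moves at most twice, so $|J|\le M(M^3+M^{37})$. Property (a) holds at termination. Enlarging $J$ only deletes columns, so the bounds on column norms in (b) and (c) persist. Restrict the recorded matrices $\Delta_i$ to the final free variables, and let $\Delta$ be their sum plus $\Diag(\mathbf{0},\bI_N)$. This gives (c) and the bound on the weight.

Finally, let $i\in\Mw$, so that $r_i(J)>M^{25}/2$. By duality, the first term of $r_i(J)$ is the SDP bound for maximizing the form $(\bA_i^H\bA_i)^{(1)}$ over vectors with entries of modulus one. Gaussian rounding attains in expectation at least $2/\pi$ of this bound when $\F=\R$ \cite{Nesterov}, and at least $\pi/4$ of it when $\F=\C$ \cite{ZH}. It never exceeds the bound, so it attains half of it with probability at least $1/4$. The second term of $r_i(J)$ is attained by a unit eigenvector. The better of these two vectors, padded with zeros, satisfies $\|\bA_i\bz_i\|^2\ge r_i(J)/4\ge M^{24}$.
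\end{proof}

For given values of the variables in $J$, replace $\by$ by a vector $\bmm$ and $\by\by^H$ by a matrix $\bX$. We obtain the semidefinite system
\begin{align}
&\|\bb_i\|^2+2\re(\bb_i^H\bA_i\bmm)+\Tr[\bA_i\bX\bA_i^H]\ge1,\ \ i\in\Mn,\nonumber\\
&\bmm[j]\in\cK,\quad\bX[j,j]\le1,\ \ j\in U,\tag{SDP}\label{SDP}\\
&\Tr[\bX^{(2)}]\le1,\quad\bX\succeq\bmm\bmm^H.\nonumber
\end{align}
Write $\Sigma\triangleq\bX-\bmm\bmm^H$ and $\bv_i\triangleq\bb_i+\bA_i\bmm$. The first line of \eqref{SDP} then reads
\begin{equation}\label{meanvar}
\|\bv_i\|^2+\Tr[\bA_i\Sigma\bA_i^H]\ge1,\quad i\in\Mn.
\end{equation}
We strengthen the relaxation by the nonconvex requirement
\begin{equation}\label{lowcorr}
\|\Delta^{1/2}\Sigma\Delta^{1/2}\|\le\delta\triangleq M^{-8}.
\end{equation}

\begin{lemma}\label{lemmaBranch}
In time $2^{M^{\cO(1)}}L^{\cO(1)}$ one can either conclude that $\vqp<1$, or find values for the variables in $J$ and a solution of \eqref{SDP} that satisfies \eqref{lowcorr}.
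\end{lemma}

\begin{proof}
For each of the $q^{|J|}$ assignments we search a tree whose root is \eqref{SDP}. Put $\ba=\Delta^{1/2}\bmm$, $\bY=\Delta^{1/2}\bX\Delta^{1/2}$ and $\bS=\bY-\ba\ba^H$. Every feasible point has $\|\ba\|^2\le\Tr[\bY]\le W$.

Infeasible nodes are discarded. At a feasible node, minimize $\Phi=\|\ba\|^2+\|\bY\|_F^2$, and stop if the minimizer has $\|\bS\|\le\delta$. Otherwise, take a unit vector $\bu$ with $\bu^H\bS\bu>\delta$. Take also a $(\sqrt\delta/2)$-net of $\{\tau\in\F:|\tau|\le\sqrt W\}$ with $M^{\cO(1)}$ points. For each point $\tau$ of the net, create a child by adding the linear constraint
\begin{equation}\label{cut}
\bu^H\bY\bu-2\re(\bar\tau\,\bu^H\ba)+|\tau|^2\le\delta/2.
\end{equation}
The left-hand side equals $\bu^H\bS\bu+|\bu^H\ba-\tau|^2$.

Let primes denote the minimizer at a child. Then $\bu^H\bS'\bu\le\delta/2$, and so
\[
\delta/2<\|\bS-\bS'\|\le\|\bY-\bY'\|_F+2\sqrt W\,\|\ba-\ba'\|.
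\]
The pair $(\ba,\bY)$ is the point of least norm in a convex set that contains $(\ba',\bY')$. Together with the Cauchy--Schwarz inequality, this gives
\[
\Phi'-\Phi\ge\|\ba-\ba'\|^2+\|\bY-\bY'\|_F^2\ge\frac{\delta^2}{4(1+4W)}.
\]
Since $0\le\Phi\le2W^2$, the depth is at most $40W^3/\delta^2$. Each tree thus has $2^{M^{\cO(1)}}$ nodes.

Suppose that $\vqp\ge1$. Fix the variables in $J$ as in an optimal solution, and let $\by$ be the rest of that solution. The pair $(\by,\by\by^H)$ is feasible at the root and has $\bS=\mathbf{0}$. At every branching it satisfies \eqref{cut} for some $\tau$. The path that follows this pair never becomes infeasible, so it ends at a node where \eqref{lowcorr} holds.
\end{proof}

{\bf Remark.} We describe the algorithm in exact arithmetic, as is usual for SDP rounding. Polynomially many bits suffice. Lower the right-hand sides in the first line of \eqref{SDP} by an arbitrarily small constant, which only rescales the forms. The pair $(\by,\by\by^H)$ satisfies the cuts on its path with slack $\delta/4$, so every feasible set on that path contains a ball of inverse exponential radius. The ellipsoid method therefore finds a feasible point whose value of $\Phi$ is exponentially close to the minimum. All later estimates have slack that absorbs errors of this size.

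\subsection{A randomization procedure with contraction}
Set
\begin{equation}\label{params}
c\triangleq(1-4\gamma)c_M,\qquad\lambda\triangleq6c_M,\qquad p_0\triangleq q\lambda^2/\gamma.
\end{equation}
For large $M$ we have $\lambda\le1$ and $M^{-2}\le p_0<\gamma$. Call $p\in\F$ {\it admissible} if $p_0\le|p|\le\gamma$ and, in addition, $p>0$ when $\F=\R$, or $|\arg p|\le\theta-2\gamma$ when $\F=\C$. The next lemma identifies two sources of room inside $\cK$.

\begin{lemma}\label{lemmaRoom}
{\rm(a)} Let $p$ be admissible. If $x\in\cK$ and $x'\in\F$ satisfies $|x'|\le\gamma|p|$, then $(1-p)x+x'\in\cK$. In particular, $|1-p|\le1-\gamma|p|$.

{\rm(b)} For every $m\in\cK$ there is a $\nu\in\F$ with $|\nu|=1$ such that $m+t\nu\in\cK$ for all real $t$ with $|t|\le(1-|m|^2)/(2q)$.
\end{lemma}

\begin{proof}
(a) The real case is immediate. In the complex case, it suffices to test each vertex of $\cK$ against each edge. That is, we must show
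\[
\re\big((1-p)e^{{\rm i}\varphi}\big)+\gamma|p|\le\cos(\pi/q)
\]
for every odd multiple $\varphi\in[-\pi,\pi]$ of $\pi/q$. If $\varphi=\pm\pi/q$, then $|\arg p+\varphi|\le\pi/2-2\gamma$, and hence $\re(pe^{{\rm i}\varphi})\ge|p|\sin2\gamma\ge\gamma|p|$. For the other $\varphi$, the left-hand side is at most $\cos(3\pi/q)+2\gamma$, while
\[
\cos(\pi/q)-\cos(3\pi/q)=4\sin^2(\pi/q)\cos(\pi/q)\ge8/q^2.
\]
The last assertion follows by taking $x=1$, since $\cK$ lies in the unit disc.

(b) We may assume $m\notin\Omega$. Write $m=\sum_k\alpha_k\omega_k$ as a convex combination of at most three distinct points of $\Omega$, with $\alpha_1\ge\alpha_2\ge\cdots$. Then
\[
1-|m|^2=\sum_k\alpha_k|\omega_k-m|^2\le\sum_k\alpha_k|\omega_k-\omega_1|^2\le8\alpha_2.
\]
Both points $m\pm\alpha_2(\omega_1-\omega_2)$ lie in $\cK$, and $|\omega_1-\omega_2|\ge2\sin(\pi/q)\ge4/q$. Take $\nu$ in the direction of $\omega_1-\omega_2$.
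\end{proof}

The ratio is decided by the following lemma. We use Kershner's theorem \cite{Kershner} that a covering of the plane by congruent discs has density at least $2\pi/\sqrt{27}$. A covering of a rectangle can be repeated periodically. Hence $M$ discs of radius $r$ cannot cover a rectangle of area greater than $M\cdot\frac{3\sqrt3}{2}r^2$.

\begin{lemma}\label{lemmaEscape}
There is an explicit set $\cP$ of at most $M^2$ admissible numbers with the following property. For all $a_1,\dots,a_M\in\F$, some $p\in\cP$ satisfies $|1-a_ip|\ge c$ for every $i$.
\end{lemma}

\begin{proof}
The logarithms of the admissible numbers form a region $R$ of length $\ln(\gamma/p_0)=(1+o(1))\ln\mu(M)$. It is an interval when $\F=\R$. When $\F=\C$, it is a rectangle of height $2(\theta-2\gamma)$, which is at least $(1-4\gamma)2\theta$ because $\theta\ge\pi/6$. Choose a grid in $R$ that comes within $\gamma c_M$ of every point of $R$. By \eqref{balance}, $\cO(M/\gamma^2)$ points suffice. Let $\cP$ consist of their exponentials.

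If $|1-a_ip|<c$, then $a_i\ne0$ and $\log p$ lies within $-\ln(1-c)$ of a logarithm of $1/a_i$. Since $R$ has height less than $\pi$, at most one such logarithm is relevant for each $i$. If the lemma failed, $R$ would therefore be covered by $M$ discs of radius
\[
r=-\ln(1-c)+\gamma c_M=(1-3\gamma+o(1))c_M.
\]
When $\F=\R$, comparing lengths and using \eqref{balance} gives $1\le1-3\gamma+o(1)$. When $\F=\C$, Kershner's bound and \eqref{balance} give $1-4\gamma\le(1-3\gamma)^2+o(1)$. Both are false for large $M$.
\end{proof}

Let $(\bmm,\bX)$ be given by Lemma~\ref{lemmaBranch}. For $j\in U$, let $\sigma_j^2=\Sigma[j,j]\le1-|\bmm[j]|^2$, and let $\nu_j$ be the direction that Lemma~\ref{lemmaRoom}(b) assigns to $\bmm[j]$. Let $G$ be a centered real Gaussian variable, of variance $1$ when $\F=\R$ and $1/2$ when $\F=\C$. Put $\kappa\triangleq\E(G\sin G)$. This equals $e^{-1/2}$ or $e^{-1/4}/2$, respectively, so $1/3\le\kappa\le1$. Given $\bxi\in\F^U\times\F^N$, define $\bzeta$ by
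\begin{equation}\label{zeta}
\bzeta[j]=\lambda\sigma_j\nu_j\sin\Big(\frac{\re(\bar\nu_j\bxi[j])}{\sigma_j}\Big),\ \ j\in U,\qquad\bzeta^{(2)}=\kappa\lambda\,\bxi^{(2)},
\end{equation}
with $\bzeta[j]=0$ if $\sigma_j=0$. The procedure is listed in Table~\ref{tableRound}. It has two parts.

{\bf Part 1)} Steps S1--S3 produce a fractional point $\by$. The random shift $\bz$ serves the wide forms. For the narrow forms, the choice of $p$ protects the first term of \eqref{meanvar}, and $\bzeta$ recovers the second.

{\bf Part 2)} Steps S4 and S5 move the discrete coordinates into $\Omega$ and serve the heavy forms.

\begin{table}[htb]
\caption{The Randomization Procedure for Problem \eqref{P}}\label{tableRound}
\begin{center}\small
\begin{tabular}{|lp{0.84\textwidth}|}
\hline
&\\
S0:&Apply Lemmas~\ref{lemmaClasses} and~\ref{lemmaBranch} to fix the variables in $J$ and obtain $(\bmm,\bX)$.\\[3pt]
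S1:&Draw $t_i$, $i\in\Mw$, independently and uniformly from $[-1,1]$. Put $\bz=\frac{\gamma}{2M}\sum_{i\in\Mw}t_i\bz_i$.\\[3pt]
S2:&Put $a_i=\bv_i^H\bA_i(\bmm-\bz)/\|\bv_i\|^2$ if $i\in\Mn$ and $\bv_i\ne\mathbf{0}$, and $a_i=0$ otherwise. Take the first $p\in\cP$ with $|1-a_ip|\ge c$ for all $i$.\\[3pt]
S3:&Draw $\bxi\sim\cN_\F(\mathbf{0},\Sigma)$ independently of $\bz$, and form $\bzeta$ by \eqref{zeta}. Put $\by=(1-p)(\bmm+\bzeta)+p\bz$ and $\bu_i=\bb_i+\bA_i\by$.\\[3pt]
S4:&Find a vertex $\by'$ of the polytope defined by $\by'^{(1)}\in\cK^U$, $\by'^{(2)}=\by^{(2)}$ and $\re(\bu_i^H\bA_i(\by'-\by))=0$, $i\in\cM$.\\[3pt]
S5:&Mark every $j\in U$ with $\by'[j]\notin\Omega$. For each $i\in\Mh$, also mark the indices of $M^3$ discrete columns of $\bA_i$ of norm at least $q$. Replace the marked coordinates of $\by'$ by independent uniform elements of $\Omega$. Together with the fixed variables, this gives $\bx$.\\
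&\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Analysis of the approximation ratio}
We first show that $\bzeta$ keeps a definite part of the covariance, and that the norms of interest are concentrated.

\begin{lemma}\label{lemmaGauss}
We have $\E\bzeta=\mathbf{0}$ and $\E(\bzeta\bzeta^H)\succeq\kappa^2\lambda^2\Sigma$. Moreover, for every vector $\bb$ and every matrix $\bA$ with $\bA^H\bA\preceq\Delta$, the variance of $\|\bb+\bA\bzeta\|$ is at most $\delta$.
\end{lemma}

\begin{proof}
The map $\bxi\mapsto\bzeta$ is odd, so $\E\bzeta=\mathbf{0}$. Let $j\in U$ with $\sigma_j>0$. The real part of $\bar\nu_j\bxi[j]/\sigma_j$ is distributed as $G$, and its imaginary part is centered and independent of it. Hence $\E(\bzeta[j]\overline{\bxi[j]})=\kappa\lambda\sigma_j^2$. Every coordinate $\bxi[k]$ is the sum of $(\Sigma[k,j]/\sigma_j^2)\bxi[j]$ and a centered variable independent of $\bxi[j]$. It follows that $\E(\bzeta[j]\overline{\bxi[k]})=\kappa\lambda\Sigma[j,k]$. The same identity is clear for the remaining rows. Therefore $\E(\bzeta\bxi^H)=\kappa\lambda\Sigma$, and
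\[
\E(\bzeta\bzeta^H)-\kappa^2\lambda^2\Sigma=\E\big((\bzeta-\kappa\lambda\bxi)(\bzeta-\kappa\lambda\bxi)^H\big)\succeq0.
\]

Write $\bxi=\Sigma^{1/2}\bg$ with $\bg\sim\cN_\F(\mathbf{0},\bI)$. Each coordinate of $\bzeta$ is a $1$-Lipschitz function of the same coordinate of $\bxi$, and $\Delta$ is diagonal. So for two points $\bg,\bg'$, condition \eqref{lowcorr} gives
\[
\|\bA(\bzeta-\bzeta')\|\le\|\Delta^{1/2}(\bzeta-\bzeta')\|\le\|\Delta^{1/2}\Sigma^{1/2}(\bg-\bg')\|\le\sqrt\delta\,\|\bg-\bg'\|.
\]
The variance bound is now the Gaussian Poincar\'e inequality.
\end{proof}

\begin{lemma}\label{lemmaFractional}
The point $\by$ of Step {\rm S3} always satisfies $\by^{(1)}\in\cK^U$. With probability at least $1-3/(\gamma M)$, it also satisfies
\begin{equation}\label{good}
\|\by^{(2)}\|\le1,\qquad\|\bu_i\|\ge c-2M^{-3}\ \ (i\in\Mn),\qquad\|\bu_i\|\ge M^5\ \ (i\in\Mw).
\end{equation}
\end{lemma}

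\begin{proof}
For $j\in U$, the number $\bzeta[j]$ is a real multiple of $\nu_j$, and
\[
|\bzeta[j]|\le\lambda\sigma_j\le\frac{\sigma_j^2}{2q}+\frac{q\lambda^2}{2}\le\frac{1-|\bmm[j]|^2}{2q}+\frac{\gamma p_0}{2}.
\]
By Lemma~\ref{lemmaRoom}(b), $\bmm[j]+\bzeta[j]$ is within $\gamma p_0/2$ of $\cK$. Since $|\bz[j]|\le\gamma/2$, the number $\by[j]$ is within $\gamma|p|$ of $(1-p)\cK$. It lies in $\cK$ by Lemma~\ref{lemmaRoom}(a).

{\it The norm constraint.} We have $\E\|\bmm^{(2)}+\bzeta^{(2)}\|^2\le\Tr[\bX^{(2)}]\le1$ and $\Delta\succeq\Diag(\mathbf{0},\bI_N)$. By Lemma~\ref{lemmaGauss} and Chebyshev's inequality, $\|\bmm^{(2)}+\bzeta^{(2)}\|\le1+M^{-3}$ except with probability $\delta M^6=M^{-2}$. In that event,
\[
\|\by^{(2)}\|\le(1-\gamma|p|)(1+M^{-3})+\gamma|p|/2\le1+M^{-3}-\gamma p_0/2\le1.
\]

{\it The narrow forms.} Condition on $\bz$, which determines $p$. For $i\in\Mn$,
\[
\bu_i=\big(\bv_i-p\bA_i(\bmm-\bz)\big)+(1-p)\bA_i\bzeta.
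\]
Projection onto $\bv_i$ shows that the first term has norm at least $|1-a_ip|\,\|\bv_i\|\ge c\|\bv_i\|$. Also, $|1-p|\kappa\lambda\ge\lambda/6\ge c$. Lemma~\ref{lemmaGauss} and \eqref{meanvar} then give
\[
\E\|\bu_i\|^2\ge c^2\|\bv_i\|^2+c^2\,\Tr[\bA_i\Sigma\bA_i^H]\ge c^2.
\]
The variance of $\|\bu_i\|$ is at most $\delta$, so $\E\|\bu_i\|\ge c-M^{-4}$. By Chebyshev's inequality, $\|\bu_i\|<c-2M^{-3}$ has probability at most $M^{-2}$.

{\it The wide forms.} Since the selected $p$ depends on $\bz$, we take a union bound over $\cP$. Fix $p\in\cP$ and $i\in\Mw$, and condition on $\bxi$ and on all $t_k$ with $k\ne i$. As $t_i$ varies, the vector $\bb_i+\bA_i((1-p)(\bmm+\bzeta)+p\bz)$ moves along a line with speed
\[
\frac{\gamma|p|}{2M}\|\bA_i\bz_i\|\ge\frac{\gamma M^9}{2}.
\]
Its norm is therefore less than $M^5$ with probability at most $2/(\gamma M^4)$. There are at most $M^3$ pairs $(p,i)$.

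The total failure probability is at most $(M+1)M^{-2}+2/(\gamma M)\le3/(\gamma M)$.
\end{proof}

For the heavy forms we use Kleitman's form of the Littlewood--Offord inequality \cite{Kleitman}. If $k$ vectors in a Euclidean space have norm at least $1$, then their sum with independent uniform signs lies in a given open ball of radius $1$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$.

\begin{lemma}\label{lemmaFinal}
With probability at least $3/4$, the point $\bx$ of Step {\rm S5} is feasible for \eqref{P} and satisfies $\bx^H\bD_i\bx\ge(1-5\gamma)^2c_M^2$ for all $i\in\cM$.
\end{lemma}

\begin{proof}
Assume \eqref{good}. The polytope in Step S4 contains $\by$, and a vertex $\by'$ can be found by linear programming. Any point of $\cK\setminus\Omega$ can move in both directions along some line while staying in $\cK$. If $M+1$ discrete coordinates of $\by'$ had this freedom, a nonzero combination of their motions would preserve the $M$ real equations. This is impossible at a vertex. Hence at most $M+M^4\le2M^4$ coordinates are marked, and each changes by at most $2$.

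The equations in Step S4 say that $\re(\bu_i^H(\bb_i+\bA_i\by'))=\|\bu_i\|^2$. They imply $\|\bb_i+\bA_i\by'\|\ge\|\bu_i\|$. By \eqref{affine} and the column bounds in Lemma~\ref{lemmaClasses},
\begin{align*}
(\bx^H\bD_i\bx)^{1/2}&\ge c-2M^{-3}-4M^{-2}\ge(1-5\gamma)c_M,&&i\in\Mn,\\
(\bx^H\bD_i\bx)^{1/2}&\ge M^5-4qM^4\ge1,&&i\in\Mw.
\end{align*}

Now let $i\in\Mh$. A uniform element of $\Omega$ can be generated by choosing an edge of $\cK$ uniformly and then one of its endpoints. (For $q=2$ the edge is $\cK$ itself.) It thus equals the midpoint of the edge plus a uniform sign times a number of modulus $\sin(\pi/q)\ge2/q$. Condition on everything except the signs at the $M^3$ coordinates marked for $i$. These signs multiply vectors of norm at least $2$. By Kleitman's inequality, $\bx^H\bD_i\bx<1$ has probability at most $M^{-3/2}$.

The total failure probability is at most $3/(\gamma M)+M^{-1/2}\le1/4$.
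\end{proof}

We can now state the first main result.

\begin{theorem}\label{thmAlg}
For every $q$ and $\epsilon>0$ there are an integer $M_0$ and a randomized algorithm with the following property. On instances of \eqref{P} with $M\ge M_0$, it runs in time $2^{M^{\cO(1)}}L^{\cO(1)}$ and has approximation ratio at most
\[
(1+\epsilon)\frac{M^2}{\ln^2M}\ \ \mbox{when }\F=\R,\qquad
(1+\epsilon)\frac{3\sqrt3\,q}{2\pi(q-2)}\cdot\frac{M}{\ln M}\ \ \mbox{when }\F=\C.
\]
\end{theorem}

\begin{proof}
We first check that either $\vqp=0$ or $|\ln\vqp|\le L^{\cO(1)}$. The upper bound on $\vqp$ is clear. If $\vqp>0$, fix an optimal $\bx^{(1)}$. Then $\prod_i\bx^H\bD_i\bx$ is a nonzero polynomial of degree at most $2M$ in the real coordinates of $\bx^{(2)}$. It does not vanish identically on a product grid with $2M+1$ values per coordinate. Take such a grid inside the unit ball, with a common denominator of size $\cO(MN)$. At some grid point, all $M$ forms are positive algebraic numbers of bounded degree and polynomial bit size. They are therefore at least $2^{-L^{\cO(1)}}$.

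For each power $v$ of $1+\gamma$ in this range, run the procedure of Table~\ref{tableRound} on the matrices $\bD_i/v$. Return the best feasible point found, or any feasible point if none is found. If $\vqp>0$, one of these polynomially many values satisfies $v\le\vqp<(1+\gamma)v$. For this $v$, Lemma~\ref{lemmaBranch} returns a solution, and Lemma~\ref{lemmaFinal} gives the ratio $(1+\gamma)(1-5\gamma)^{-2}\mu(M)$. This is at most $(1+\epsilon)\mu(M)$ when $\gamma$ is small. Cutting off the repetitions in Lemma~\ref{lemmaClasses} after polynomial time leaves a success probability of at least $2/3$.
\end{proof}

An instance with $M<M_0$ can be padded by repeating a form. So every fixed $M$ has a finite ratio that is independent of $l$, $N$ and the data. The result also applies to the minimization model.

\begin{corollary}\label{corGeneral}
Let $\epsilon>0$, let $M$ be sufficiently large, and suppose that \eqref{general} is feasible, with $l\ge1$ and optimal value $v^{\min}$. In time $2^{M^{\cO(1)}}L^{\cO(1)}$ one can find, with probability at least $2/3$, a point $\bx\in\Omega^l\times\F^N$ such that
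\[
\|\bx\|^2\le(1+\epsilon)v^{\min},\qquad\bx^H\bD_i\bx\ge\frac{1}{(1+\epsilon)\mu(M)},\ \ i\in\cM.
\]
\end{corollary}

\begin{proof}
Keep the discrete part of a feasible point. The constraints with $\bD_i^{(2)}=\mathbf{0}$ do not depend on $\bx^{(2)}$. The others are satisfied by a $2^{L^{\cO(1)}}$ multiple of a grid point at which all nonzero forms $\bD_i^{(2)}$ are positive. Hence $l\le v^{\min}\le2^{L^{\cO(1)}}$. For each $v=l(1+\epsilon)^k$, $k\ge0$, up to this bound, apply Theorem~\ref{thmAlg} with the budget $\|\bx^{(2)}\|^2\le v-l$. The first $v\ge v^{\min}$ gives an instance of max-min value at least $1$. Return the shortest output that meets the relaxed constraints.
\end{proof}

\section{Inapproximability bounds for the general model}
The lower bound rests on the following assumption.

{\bf Hypothesis (H).} Satisfiability of 3-CNF formulas with $k$ clauses cannot be decided by a bounded-error randomized algorithm in time $\exp(\sqrt k\,(\ln k)^{\cO(1)})$.

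This is much weaker than the randomized ETH, which excludes time $2^{o(k)}$ \cite{IPZ}.

We construct one form that is hard to maximize over nearly constant vectors. We then use the other $M-1$ forms to exclude all vectors that are not nearly constant.

\subsection{A quadratic form that is hard on sparse vectors}
We need the following result of Harrow and Montanaro \cite[Lemmas 6 and 7 and section 4]{HM}, which builds on \cite{ABDFS}.

\begin{theorem}[Harrow and Montanaro]\label{thmHM}
Fix $\eta>0$. To a {\rm 3-CNF} formula with $k$ clauses one can associate a Hermitian matrix $\mathbf{0}\preceq\bE\preceq\bI$ on $\C^d\otimes\C^d$, with $d=\exp(\sqrt k\,(\ln k)^{\cO(1)})$, that is computable to inverse polynomial accuracy in time $d^{\cO(1)}$ and has the following properties.

{\rm(a)} If the formula is satisfiable, then $\bE(\ba\otimes\bb)=\ba\otimes\bb$ for some unit vectors $\ba,\bb$.

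{\rm(b)} If it is not, then $(\ba\otimes\bb)^H\bE(\ba\otimes\bb)\le\eta$ for all unit vectors $\ba,\bb$.
\end{theorem}

By the spectral theorem, (b) implies
\begin{equation}\label{mixed}
\Tr[\bE(\bX\otimes\bY)]\le\eta\quad\mbox{whenever }\bX,\bY\succeq0,\ \Tr[\bX]\le1,\ \Tr[\bY]\le1.
\end{equation}
We may assume that the two vectors in (a) are the same vector $\bphi$. To arrange this, replace $\C^d$ by $\C^d\otimes\C^d$, and let $\bE$ act on the first factor of the first copy and the second factor of the second copy. Then $\bphi=\ba\otimes\bb$ works in (a), and (b) persists by \eqref{mixed}.

\begin{lemma}\label{lemmaSparse}
Fix an integer $t\ge2$. A randomized algorithm maps a {\rm 3-CNF} formula with $k$ clauses, in time $\exp(\sqrt k\,(\ln k)^{\cO(1)})$, to a complex matrix $\bB$ with $n$ columns, given to inverse polynomial accuracy. With probability at least $0.99$, the following hold.

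{\rm(a)} If the formula is satisfiable, there is a set $S\subseteq\{1,\dots,n\}$ with
\[
|S|\le\frac{e^{-t}n}{2},\qquad\|\bB\be_S\|^2\ge\frac{e^{-t}}{175\sqrt t}.
\]

{\rm(b)} If it is not, then $\|\bB\by\|^2\le11\,t\alpha^2$ for every $\alpha\ge e^{-t}$ and every $\by\in\C^n$ that has at most $\alpha n$ nonzero entries, all of modulus at most $2$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thmHM} with $\eta=(2\cdot(t^2)!)^{-2}$, and let $h=1/\eta$. On a tensor power of $\C^d$, let $\bE_{ab}$ denote $\bE$ acting on the factors in positions $a$ and $b$. Let $\Pi$ be the orthogonal projector onto the symmetric tensors in $(\C^d)^{\otimes t}$, and put $\Gamma=\Pi\bE_{12}\Pi$. Draw $n=100(d+2t^2)^{2t^2}$ independent vectors $\bg_j\sim\cN_\C(\mathbf{0},\bI_d)$, and define
\[
\bB\by\triangleq\frac{1}{n\sqrt{t!}}\sum_{j=1}^n\by[j]\,\Gamma^h\bg_j^{\otimes t}.
\]
Since $t$ is fixed, this takes time $d^{\cO(1)}$.

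(a) The unit vector $\bphi^{\otimes t}$ is fixed by the Hermitian matrix $\Gamma$. The numbers $Z_j=\bphi^H\bg_j$ are independent standard complex Gaussians. Let
\[
S=\{j:\ |Z_j|^2\ge t,\ \ \re(Z_j^t)\ge|Z_j|^t/2\}.
\]
The variable $|Z_j|^2$ is exponential with mean $1$, and the argument of $Z_j^t$ is uniform and independent of it. So each $j$ belongs to $S$ with probability $e^{-t}/3$. By Chebyshev's inequality, $e^{-t}/4\le|S|/n\le e^{-t}/2$ except with probability $48e^t/n\le0.01$. In that event,
\[
\|\bB\be_S\|\ge\re\big((\bphi^{\otimes t})^H\bB\be_S\big)=\frac{1}{n\sqrt{t!}}\sum_{j\in S}\re(Z_j^t)\ge\frac{e^{-t}}{8}\sqrt{\frac{t^t}{t!}}.
\]
Now use $t!\le e\sqrt t\,(t/e)^t$ and $64e<175$.

(b) Let $\bT_0$ be any unit vector in $(\C^d)^{\otimes t}$, and put $\bT=\Gamma^h\bT_0$. Then $\bT$ is symmetric and $\|\bT\|\le1$. Since $(\bI-\bE_{12})^2\preceq\bI-\bE_{12}$,
\begin{equation}\label{almostfixed}
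\|(\bI-\bE_{12})\bT\|^2\le\bT_0^H\Gamma^{2h}(\bI-\Gamma)\bT_0\le\max_{0\le x\le1}x^{2h}(1-x)\le\eta.
\end{equation}
By the symmetry of $\bT$, the same bound holds for every $\bE_{ab}$ with $a\ne b$.

Put $f(\bg)=\bT^H\bg^{\otimes t}/\sqrt{t!}$ and $\bG(\bg)=\bg^{\otimes t^2}(\bg^{\otimes t^2})^H$, so that
\begin{equation}\label{power}
|f(\bg)|^{2t}=(t!)^{-t}\,(\bT^{\otimes t})^H\bG(\bg)\,\bT^{\otimes t}.
\end{equation}
Wick's formula gives $\E\bG(\bg)=\sum_\pi\bP_\pi$, where $\bP_\pi$ runs over the permutations of the $t^2$ tensor factors. These factors form $t$ blocks, one for each copy of $\bT$. There are $t!\,(t!)^t$ permutations that map blocks to blocks. Together they contribute at most $t!$ to $\E|f|^{2t}$.

For any other $\pi$, let $\bV=\bP_\pi\bT^{\otimes t}$. Some block contains two positions $a,b$ that belong to different copies of $\bT$ in $\bV$. The partial trace of $\bV\bV^H$ over all other positions is then a product as in \eqref{mixed}. Hence $\|\bE_{ab}\bV\|^2\le\bV^H\bE_{ab}\bV\le\eta$. Together with \eqref{almostfixed}, this gives
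\[
|(\bT^{\otimes t})^H\bV|\le\|\bE_{ab}\bV\|+\|(\bI-\bE_{ab})\bT^{\otimes t}\|\le2\sqrt\eta=\frac{1}{(t^2)!}.
\]
We conclude that $\E|f|^{2t}\le t!+1$.

To pass to the sample, note that
\[
\E\Big\|\frac1n\sum_j\bG(\bg_j)-\E\bG(\bg)\Big\|_F^2\le\frac{\E\|\bg\|^{4t^2}}{n}\le\frac{(d+2t^2)^{2t^2}}{n}=0.01.
\]
With probability at least $0.99$, this Frobenius norm is at most $1$. By \eqref{power}, we then have $\frac1n\sum_j|f(\bg_j)|^{2t}\le t!+2\le t^t$ for all $\bT_0$ simultaneously. H\"older's inequality and $\alpha\ge e^{-t}$ give
\[
|\bT_0^H\bB\by|=\Big|\frac1n\sum_j\by[j]f(\bg_j)\Big|\le2\alpha^{1-1/(2t)}\sqrt t\le2\alpha\sqrt{et}.
\]
Maximizing over $\bT_0$ and using $4e<11$ completes the proof.
\end{proof}

\subsection{Approximation threshold}
The next lemma is the converse of Lemma~\ref{lemmaEscape}. Put $p_1\triangleq c_M^2/\ln^2M$.

\begin{lemma}\label{lemmaCover}
There are $u_1,\dots,u_{M-1}\in\F$, all of modulus at least $p_1/2$, with the following property. Every $u\in1-\cK$ with $|u|\ge p_1$ satisfies $|1-u/u_i|\le(1+\gamma)c_M$ for some $i$.
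\end{lemma}

\begin{proof}
Such a $u$ has $p_1\le|u|\le2$. It is positive when $\F=\R$, and $|\arg u|\le\theta$ when $\F=\C$. Thus $\log u$ lies in an interval, or in a rectangle of height $2\theta$, of length $\ell=\ln(2/p_1)=(1+o(1))\ln\mu(M)$. We cover this region by discs of radius $r=\ln(1+(1+\gamma)c_M)$.

When $\F=\R$, it takes $\lceil\ell/(2r)\rceil=(1+o(1))M/(1+\gamma)$ intervals, by \eqref{balance}. When $\F=\C$, tile the plane by regular hexagons of circumradius $r$, and take the circumscribed discs of those that meet the rectangle. By \eqref{balance}, their number is at most
\[
\frac{(\ell+4r)(2\theta+4r)}{\frac{3\sqrt3}{2}r^2}=(1+o(1))\frac{M}{(1+\gamma)^2}.
\]
In both cases, at most $M-1$ discs are used when $M$ is large. Let the $u_i$ be the exponentials of their centers, repeated if necessary. Then $|u_i|\ge p_1e^{-r}\ge p_1/2$. If $\log u$ lies in the $i$th disc, then $|1-u/u_i|\le e^r-1=(1+\gamma)c_M$.
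\end{proof}

\begin{theorem}\label{thmHard}
Assume {\rm(H)}. For every $q$, every $\epsilon>0$ and every sufficiently large fixed $M$, no randomized polynomial-time algorithm for \eqref{P} has approximation ratio
\[
(1-\epsilon)\frac{M^2}{\ln^2M}\ \ \mbox{when }\F=\R,\qquad
(1-\epsilon)\frac{3\sqrt3\,q}{2\pi(q-2)}\cdot\frac{M}{\ln M}\ \ \mbox{when }\F=\C.
\]
This holds even if $N=0$ and all but one of the matrices $\bD_i$ have rank one.
\end{theorem}

\begin{proof}
Let $t=\lceil\ln(1/(\gamma p_1))\rceil$, so that $t=\cO(\ln M)$ and $\gamma p_1/e\le e^{-t}\le\gamma p_1$. Given a formula, construct $\bB$ by Lemma~\ref{lemmaSparse}, and assume that the conclusion of that lemma holds. The variables are $s_0\in\Omega$ and $\bs\in\Omega^n$. With $u=s_0-\frac1n\sum_j\bs[j]$, define
\[
\bx^H\bD_i\bx=\Big|s_0-\frac{u}{u_i}\Big|^2\ \ (i<M),\qquad
\bx^H\bD_M\bx=11q^2\sqrt t\,e^t\,\|\bB(\bs-s_0\be)\|^2.
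\]
When $\F=\R$, we use the real part of $\bD_M$. It is positive semidefinite and defines the same form on real vectors. Multiplying $\bx$ by $\bar s_0$ changes none of the forms, so we may assume $s_0=1$.

Suppose that the formula is satisfiable. Let $\bs[j]=e^{2\pi{\rm i}/q}$ for $j\in S$, and $\bs[j]=1$ otherwise. Then $|u|\le2|S|/n\le\gamma p_1$, so the first $M-1$ forms are at least $(1-2\gamma)^2$. Since $|e^{2\pi{\rm i}/q}-1|\ge4/q$, the last form is at least $11\cdot16/175>1$. Hence
\begin{equation}\label{yes}
\vqp\ge(1-2\gamma)^2.
\end{equation}

Suppose that the formula is unsatisfiable, and consider a point at which the first $M-1$ forms all exceed $(1+\gamma)^2c_M^2$. Since $u\in1-\cK$, Lemma~\ref{lemmaCover} forces $|u|<p_1$. Each $j$ with $\bs[j]\ne1$ contributes at least $2\sin^2(\pi/q)/n\ge8/(q^2n)$ to $\re u$. So $\bs-\be$ has at most $\alpha n$ nonzero entries, where $\alpha=q^2p_1\ge e^{-t}$. By Lemma~\ref{lemmaSparse}(b),
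\[
\bx^H\bD_M\bx\le121\,q^6t^{3/2}e^tp_1^2\le\frac{121\,e\,q^6}{\gamma}\cdot\frac{t^{3/2}}{\ln^2M}\,c_M^2\le c_M^2
\]
for large $M$. Hence
\begin{equation}\label{no}
\vqp\le(1+\gamma)^2c_M^2.
\end{equation}

For small $\gamma$, the quotient of the bounds in \eqref{yes} and \eqref{no} exceeds $(1-\epsilon/2)\mu(M)$. Replace $\bB$, the numbers $1/u_i$ and the scale factor by rational approximations of sufficient inverse polynomial accuracy. The forms remain positive semidefinite, the first $M-1$ keep rank one, and the quotient stays above $(1-\epsilon)\mu(M)$. An algorithm with that ratio, repeated a constant number of times, would distinguish the two cases. Since $M$ and $t$ are constants, the total time would be $\exp(\sqrt k\,(\ln k)^{\cO(1)})$, contrary to (H).
\end{proof}

The hard instances have no continuous variables, so $\|\bx\|^2$ is constant on them. After rescaling, they show that the factor $\mu(M)$ in Corollary~\ref{corGeneral} is also asymptotically optimal, whatever loss is allowed in the objective. Table~\ref{tableSummary} collects the results.

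\begin{table}[htb]
\caption{Approximation Ratios for Problem \eqref{P} with Large Fixed $M$}\label{tableSummary}
\begin{center}\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}\hline
&$\F=\R$&$\F=\C$\\\hline
Standard SDP relaxation&$\infty$&$\infty$\\\hline
Achieved in polynomial time&$(1+\epsilon)\frac{M^2}{\ln^2M}$&$(1+\epsilon)\frac{3\sqrt3\,q}{2\pi(q-2)}\frac{M}{\ln M}$\\\hline
Impossible under (H)&$(1-\epsilon)\frac{M^2}{\ln^2M}$&$(1-\epsilon)\frac{3\sqrt3\,q}{2\pi(q-2)}\frac{M}{\ln M}$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion and Discussion}
Once the loss is measured in the constraints, the question of \cite{XHL} has a positive answer for the general minimization model with any fixed number of constraints. Cross terms do not prevent a ratio that is independent of the dimension and the data. The best ratio is within logarithmic factors of the classical orders $M^2$ and $M$. For continuous variables and fixed $M$, those orders measure only the weakness of one relaxation. With discrete variables, they limit every polynomial-time algorithm.

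The running time in Theorem~\ref{thmAlg} is exponential in a power of $M$. The following example, of a kind noted in \cite{BKS}, shows that exponential dependence cannot be avoided.

{\bf Example 4.1.} In the real case, take a 3-CNF formula with $M$ clauses. Represent each literal by $\pm s_j$, and regard it as true if it equals $s_0$. To a clause with literals $y_1,y_2,y_3$, assign the form $(3s_0+y_1+y_2+y_3)^2$. Then $\vqp>0$ exactly when the formula is satisfiable. In the complex case, take a graph with $M$ edges, and assign the form $|s_j-s_k|^2$ to the edge $\{j,k\}$. Then $\vqp>0$ exactly when the graph is $q$-colorable. Under the randomized ETH, no finite ratio can therefore be achieved in time $2^{o(M)}L^{\cO(1)}$ \cite{IPZ}.\hfill$\square$

The results have three limitations. First, the exponents in section~2 and the integer $M_0$ are very large, so the procedure is not a practical method. We do not know whether time $2^{\cO(M)}L^{\cO(1)}$ suffices. Second, the threshold is determined only asymptotically, and its value for $M=2$ is open. Third, the lower bound uses (H), which is stronger than ${\rm NP}\not\subseteq{\rm BPP}$. This hypothesis enters only through Theorem~\ref{thmHM}; see \cite{AHR} for recent work on that problem. A version of that theorem with $d$ polynomial in $k$ would give NP-hardness under randomized reductions, by the same proof.

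\end{document}
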